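\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[round]{natbib}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{hyperref}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CS}[2]{\hat C^{\mathrm{#1}}_{#2}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of validity for exchangeable and randomized cross-conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{gr2025} showed that the modified cross-conformal prediction set can be shrunk while its marginal coverage stays at least $1-2\alpha$. Their variants inspect the running averages of the fold-wise p-values, randomize the threshold, or do both. The existing proof passes through the exchangeability of the p-values and a randomized maximal inequality for reverse martingales. In this work, we give a self-contained proof with no martingale, filtration or stopping time. The coverage is at least the expected positive part of a smallest partial sum, and this expectation is bounded by rotating the folds once. The same argument validates a smaller prediction set.
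\end{abstract}

\section{Introduction}\label{sec:intro}
Conformal prediction turns any prediction algorithm into a prediction set with finite-sample coverage \citep{vovk2005}. Its cross-validation version \citep{vovk2015} computes one p-value from each of $K$ folds. Keeping the responses whose average p-value exceeds $\alpha$ gives coverage at least $1-2\alpha$ \citep{vovk2018}. \citet{gr2025} proved that more responses can be discarded under the same guarantee. For example, one may require every running average of the p-values to exceed $\alpha$, and also require the first p-value to exceed a threshold drawn uniformly from $(\alpha,2\alpha)$.

Their proof is brief because it quotes a theorem on merging exchangeable p-values, which in turn quotes an inequality derived from reverse martingale theory. In this work, we replace that chain with a direct computation. We rescale and truncate the p-values to obtain steps $\xi_k\le 1$ with mean at least $1-2\alpha$, and we let $M$ be the smallest of their partial sums. With $U$ an independent uniform variable and $M_+=\max\{M,0\}$, the proof reads
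\[
\text{coverage}\;\ge\;\pr(M>1-U)\;=\;\E[M_+]\;\ge\;\E[\xi_1]\;\ge\;1-2\alpha .
\]
Only the middle inequality involves the joint law of the p-values, and it comes from moving the first step to the end of the list.

Section~\ref{sec:setup} fixes the assumptions and reviews earlier arguments, and Section~\ref{sec:cross} defines the prediction sets. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} compares the two proofs. Appendix~\ref{sec:ext} treats smoothed p-values and unequal folds. The proofs are in Appendix~\ref{sec:proofs} and rely on no cited result.

\section{Problem setup and related work}\label{sec:setup}
Let $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i\in[n+1]:=\{1,\dots,n+1\}$, be exchangeable. We observe $Z_1,\dots,Z_n$ and $X_{n+1}$, and we want a set that contains $Y_{n+1}$. For $I\subseteq[n]$, write $\D_I=(Z_i:i\in I)$. A measurable real-valued score $s(z;\D)$ measures how poorly the point $z$ agrees with a model trained on $\D$. As in \citet{gr2025}, the score does not depend on the order of the points in $\D$.

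The indices $[n]$ are split into $K\ge2$ folds $I_1,\dots,I_K$ of size $m=n/K$. The split is independent of the data, so we treat it as fixed. Throughout, $\alpha\in(0,1)$, and $U$ is uniform on $(0,1)$ and independent of everything else.

\subsection{Related work}\label{sec:related}
Twice the average of arbitrarily dependent p-values is a p-value \citep{rusch1982,vovk2020}. \citet{vovk2022} improved this rule by truncating the p-values before averaging, and \citet{gwr2025} obtained the exchangeable and randomized versions that \citet{gr2025} apply. More recently, \citet{li2026} settled the admissibility of the truncated average, and \citet{gasparin2026} extended the randomized threshold to the jackknife+ of \citet{barber2021}.

For running averages, the simplest earlier proof that we know of rests on the exchangeable and uniformly randomized Markov inequality of \citet[Theorems 5.1--5.3]{rm2023}. One first shows that the fold-wise p-values are exchangeable, for which \citet{gr2025} use a criterion of \citet{dean1990}. The p-values are then calibrated into e-values, whose running averages form a reverse martingale for the exchangeable filtration. The last time at which these averages exceed the threshold is a reverse stopping time. Optional stopping bounds the mean of the average at that time, and a randomized Markov inequality concludes.

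Our proof borrows three ideas. The truncation is the calibrator of \citet{vovk2022} and \citet{gwr2025}, up to an affine map. Integrating out a uniform threshold is the computation behind the randomized Markov inequality of \citet{rm2023}. Removing the first step from an extremum of partial sums is the device in the proof of the maximal ergodic theorem by \citet{garsia1965}, and it is a form of the queueing recursion of \citet{lindley1952}. The resulting Lemma~\ref{lem:rot} can also be deduced from ballot theorems for cyclically stationary processes \citep{takacs1967,kallenberg1999}, and we do not claim it as a new inequality. Our contribution is to recognize that a single partial-sum minimum encodes both the running averages and the random threshold, so that this device gives the coverage directly.

\section{Cross-conformal prediction and its variants}\label{sec:cross}
\subsection{(Modified) cross-conformal prediction}
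For a candidate response $y\in\mathcal Y$ and $k,\ell\in[K]$, define
\begin{gather*}
N_k(y)=\sum_{i\in I_k}\ind\left\{s\big((X_{n+1},y);\D_{[n]\setminus I_k}\big)\le s\big(Z_i;\D_{[n]\setminus I_k}\big)\right\},\\
P_k(y)=\frac{1+N_k(y)}{m+1},\qquad \bar P_\ell(y)=\frac1\ell\sum_{k=1}^{\ell}P_k(y).
\end{gather*}
We omit the argument $y$ when it is the true response $Y_{n+1}$. The cross-conformal set and its modified version are
\[
\CS{cross}{\alpha}=\Big\{y:\frac{1+\sum_{k}N_k(y)}{n+1}>\alpha\Big\},
\qquad
\CS{mod}{\alpha}=\big\{y:\bar P_K(y)>\alpha\big\}.
\]
Since $\bar P_K(y)=(K+\sum_kN_k(y))/(n+K)$, they differ only in the level:
\begin{equation}\label{eq:level}
\CS{cross}{\alpha}=\CS{mod}{\alpha'},\qquad
\alpha'=\frac{\alpha(n+1)+K-1}{n+K}=\alpha+(1-\alpha)\frac{K-1}{n+K}\in(0,1).
\end{equation}

\subsection{Exchangeable and randomized variants}
The three sets of \citet{gr2025}, which they call e-mod-cross, u-mod-cross and eu-mod-cross, are
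\begin{align*}
\CS{e}{\alpha}&=\big\{y:\bar P_\ell(y)>\alpha\text{ for all }\ell\in[K]\big\},\\
\CS{u}{\alpha}&=\big\{y:\bar P_K(y)>\alpha(2-U)\big\},\\
\CS{eu}{\alpha}&=\CS{e}{\alpha}\cap\big\{y:P_1(y)>\alpha(2-U)\big\}.
\end{align*}

\section{Coverage by rotating the folds}\label{sec:main}
\subsection{Two preliminary results}
The data enter the argument only through the following properties. The first is the usual validity of conformal p-values \citep{vovk2005}, and the second is weaker than exchangeability.

\begin{proposition}\label{prop:p}
The fold-wise p-values satisfy:
\begin{enumerate}
\item[(a)] $\pr(P_k\le t)\le t$ for all $t\ge0$ and $k\in[K]$;
\item[(b)] $(P_1,\dots,P_K)$ has the same law as $(P_2,\dots,P_K,P_1)$.
\end{enumerate}
\end{proposition}

The next lemma takes the place of the martingale argument.

\begin{lemma}\label{lem:rot}
Let $d\ge1$, and let $(\xi_1,\dots,\xi_d)$ be a random vector in $[-1,1]^d$, independent of $U$, with the same law as $(\xi_2,\dots,\xi_d,\xi_1)$. Then
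\[
\pr\big(\xi_1+\dots+\xi_\ell>1-U\text{ for all }\ell\in[d]\big)\ge\E[\xi_1].
\]
\end{lemma}

\begin{remark}\label{rem:nomart}
Under this hypothesis the running averages need not form a reverse martingale. If three distinct numbers are rotated uniformly at random, the average of the first two entries determines the first entry and differs from it. So the proof of the lemma is not a restatement of optional stopping for these averages.
\end{remark}

\subsection{Coverage of the three variants}
The following statement collects Theorems 4.4, 4.6, 4.7 and 4.9 of \citet{gr2025}.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, the following hold.
\begin{enumerate}
\item[(i)] $\CS{eu}{\alpha}\subseteq\CS{e}{\alpha}\subseteq\CS{mod}{\alpha}$ and $\CS{u}{\alpha}\subseteq\CS{mod}{\alpha}$. Each of these sets contains $Y_{n+1}$ with probability at least $1-2\alpha$.
\item[(ii)] With $\alpha'$ as in \eqref{eq:level}, $\CS{eu}{\alpha'}\subseteq\CS{e}{\alpha'}\subseteq\CS{cross}{\alpha}$ and $\CS{u}{\alpha'}\subseteq\CS{cross}{\alpha}$. Each of these sets contains $Y_{n+1}$ with probability at least $1-2\alpha'$.
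\end{enumerate}
\end{theorem}

The three results are proved in Appendix~\ref{sec:proofs}. The theorem follows by applying the lemma to the steps $\xi_k=\min\{P_k/\alpha,2\}-1$, and then to their average.

\begin{remark}[A smaller set]\label{rem:smaller}
For these steps, the event in Lemma~\ref{lem:rot} says exactly that $Y_{n+1}$ lies in
\[
\hat C^{\star}_\alpha=\Big\{y:\frac1\ell\sum_{k=1}^{\ell}\min\{P_k(y),2\alpha\}>\alpha\Big(1+\frac{1-U}{\ell}\Big)\text{ for all }\ell\in[K]\Big\}\subseteq\CS{eu}{\alpha}.
\]
Hence $\hat C^{\star}_\alpha$ also has coverage at least $1-2\alpha$. It raises the threshold for every running average, whereas $\CS{eu}{\alpha}$ raises only the first. The gain is not due to truncation alone. If $K=2$ and $(P_1(y),P_2(y))=(2\alpha,\alpha/2)$, then $y$ always belongs to $\CS{eu}{\alpha}$, but it belongs to $\hat C^{\star}_\alpha$ only when $U>1/2$.
\end{remark}

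\section{Discussion}\label{sec:disc}
We have proved the guarantees of \citet{gr2025} with the same assumptions and constants. Table~\ref{tab:comp} compares our argument with the earlier one, once the results quoted by the latter are written out. The first and last rows are common to both proofs. They suffice for $\CS{u}{\alpha}$, where our argument is essentially the known one. The simplification concerns $\CS{e}{\alpha}$ and $\CS{eu}{\alpha}$, which involve all $K$ running averages. For these sets, the filtration, the reverse martingale property, the stopping time and the optional stopping theorem are together replaced by one pointwise inequality and linearity of expectation.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}
\hline
Step & Earlier proof & This proof\\
\hline
One p-value & rank bound, calibration & rank bound, truncation\\
Symmetry of the p-values & all permutations & one rotation\\
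Running averages & reverse martingale property & pointwise inequality \eqref{eq:key}\\
Choice of the index $\ell$ & stopping time, optional stopping & not needed\\
Random threshold & integrate out $U$ & integrate out $U$\\
\hline
\end{tabular}
\caption{Ingredients of the coverage guarantee for $\CS{eu}{\alpha}$. The earlier proof combines \citet{gr2025}, \citet{gwr2025} and \citet{rm2023}.}
\label{tab:comp}
\end{table}

The set in Remark~\ref{rem:smaller} uses the same $K$ trained models and the same uniform variable as $\CS{eu}{\alpha}$. We have not studied how much smaller it is on real data.

\appendix

\section{Smoothed p-values and unequal fold sizes}\label{sec:ext}
\citet{gr2025} note that their guarantees extend to two further settings. The proof of Theorem~\ref{thm:main}(i) uses only properties (a) and (b) of Proposition~\ref{prop:p}, and only (a) for $\CS{u}{\alpha}$ and $\CS{mod}{\alpha}$. It is therefore enough to check these properties. Appendix~\ref{sec:proofs} does not depend on this section.

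\paragraph{Smoothed p-values.}
Among the $m+1$ scores that define $P_k(y)$, suppose that $a$ exceed the test score and $b$ equal it, counting the test score itself. The smoothed p-value is $(a+\tau b)/(m+1)$, where $\tau$ is an independent uniform variable on $(0,1)$ shared by all folds. The proof of (b) is unchanged, with $\tau$ as one more argument of the function $g$ used there.

For (a), take $y=Y_{n+1}$. By exchangeability, the law of $a+\tau b$ is the same if the test score is replaced by a uniformly chosen one of the $m+1$ scores. For fixed scores, the groups of tied values give intervals $(a,a+b]$ that partition $(0,m+1]$, and each group is chosen with probability $b/(m+1)$. Thus the smoothed p-value is uniform on $(0,1)$. Smoothing only lowers the p-values, so the inclusions in part (ii) also persist.

\paragraph{Unequal folds.}
If $|I_k|=m_k$, put $P_k(y)=(1+N_k(y))/(m_k+1)$. The proof of (a) applies with $m_k$ in place of $m$. Relabeling the folds by an independent uniform permutation, or just by a uniform rotation, preserves (a) and enforces (b). This gives part (i).

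Finally, the weights $w_k=(m_k+1)/(n+K)$ sum to one, and $\CS{cross}{\alpha}=\{y:\sum_kw_kP_k(y)>\alpha'\}$ by the computation in \eqref{eq:level}. Its subset $\{y:\sum_kw_kP_k(y)>\alpha'(2-U)\}$ has coverage at least $1-2\alpha'$. To see this, apply Lemma~\ref{lem:rot} with $d=1$ to $\sum_kw_k\xi_k$, where the steps are formed at level $\alpha'$.

\section{Proofs of the results}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:p}]
(a) Let $J=I_k\cup\{n+1\}$. The scores $S_i=s(Z_i;\D_{[n]\setminus I_k})$, $i\in J$, are exchangeable, because permuting the points in $J$ leaves the training set unchanged. So the ranks $R_i=\#\{j\in J:S_j\ge S_i\}$ have a common law. For $r\ge0$, at most $r$ indices have $R_i\le r$, since the rank of the one with the smallest score counts them all. Taking expectations gives $(m+1)\,\pr(R_{n+1}\le r)\le r$. As $P_k=R_{n+1}/(m+1)$, the claim follows with $r=(m+1)t$.

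(b) Write $B_k=\D_{I_k}$, with indices modulo $K$. By the symmetry of $s$, we may list the training folds for $P_k$ in the order $B_{k+1},\dots,B_{k+K-1}$. Hence $P_k=g(B_k,\dots,B_{k+K-1},Z_{n+1})$ for a function $g$ that does not depend on $k$. Replacing each $B_k$ by $B_{k+1}$ preserves the law of the data and turns each $P_k$ into $P_{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Let $M=\min_{\ell\in[d]}(\xi_1+\dots+\xi_\ell)$, and let $M'$ be the same minimum for the rotated vector $(\xi_2,\dots,\xi_d,\xi_1)$. Then
\begin{equation}\label{eq:key}
M-\xi_1=\min\{0,\ \xi_2,\ \xi_2+\xi_3,\ \dots,\ \xi_2+\dots+\xi_d\}\ \ge\ \min\{0,M'\}.
\end{equation}
Since $M\le\xi_1\le1$ and $1-U$ is uniform and independent of $M$, we have $\pr(M>1-U)=\E[M_+]$. Since $M'$ has the same law as $M$, inequality \eqref{eq:key} gives
\[
\E[M_+]=\E[M]-\E[\min\{0,M\}]=\E\big[M-\min\{0,M'\}\big]\ge\E[\xi_1].\qedhere
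\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inclusions in (i) follow from the definitions, as $2-U>1$. It remains to bound the coverage of $\CS{eu}{\alpha}$ and $\CS{u}{\alpha}$. Put $\xi_k=\min\{P_k/\alpha,2\}-1\in[-1,1]$, so that $P_k\ge\alpha(1+\xi_k)$. By Proposition~\ref{prop:p}(a),
\[
\E[\xi_k]=\int_0^2\pr(P_k>\alpha t)\,dt-1\ \ge\ \int_0^2(1-\alpha t)\,dt-1=1-2\alpha .
\]

By Proposition~\ref{prop:p}(b), Lemma~\ref{lem:rot} applies to $(\xi_1,\dots,\xi_K)$. Thus, with probability at least $1-2\alpha$,
\[
P_1+\dots+P_\ell>\alpha(\ell+1-U)\qquad\text{for all }\ell\in[K].
\]
On this event $P_1>\alpha(2-U)$ and every $\bar P_\ell$ exceeds $\alpha$, so $Y_{n+1}\in\CS{eu}{\alpha}$.

Lemma~\ref{lem:rot} also applies, with $d=1$, to the single variable $(\xi_1+\dots+\xi_K)/K$. It shows that $\bar P_K>\alpha(2-U)$, that is, $Y_{n+1}\in\CS{u}{\alpha}$, with probability at least $1-2\alpha$. This proves (i).

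By \eqref{eq:level}, part (ii) is part (i) at level $\alpha'$.
\end{proof}

\end{document}
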